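# Winning Should Never Hurt: When Monotone Preference Learning Can Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference learner is monotone if recording that $a$ beat $b$ never hurts $a$ and never helps $b$. Bradley–Terry estimators with one free score per alternative are monotone, but for reward models that share features, guarantees are known only for special embeddings. We determine when monotonicity is compatible with generalization over an arbitrary $d$-dimensional embedding, given $n$ comparisons between draws from two known policies. We first characterize the monotone Gaussian-prior estimators and show that they allow at most $2d+1$ distinct feature vectors. For general learners, the answer depends on what is protected. If a win must not lower the winner's *score*, the optimal risk $\Theta(d/n)$ remains attainable. If it must not lower the winner's *rank*, every learner can be forced to guess until $n$ is exponential in $d$. Drawing both alternatives from the same policy removes this obstruction. All score gaps can then be protected with risk $O(\sqrt{d/n})$, which is optimal up to logarithmic factors when $d\gtrsim\log n$.

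## 1 Introduction

Reward models are commonly trained on pairwise comparisons. An annotator who reports that $a$ is better than $b$ expects the report to work in favor of $a$. This expectation is met when every alternative has its own parameter (Noothigattu et al., 2020; Fageot et al., 2024), but such models say nothing about alternatives that were never compared. Models with shared features do generalize, and they can move a preferred alternative down (Bareilles et al., 2025; Razin et al., 2025).

Fageot et al. (2025) obtained both properties for linear Bradley–Terry models with Gaussian priors, under sufficient conditions on the embedding that cover one-hot encodings. Their work leaves two questions open. Exactly which embeddings make these estimators monotone? And for all the other embeddings, can *any* learner be monotone and still generalize?

We answer the first question completely. We answer the second when the compared alternatives are drawn independently from policies $\pi$ and $\pi'$. This covers two common ways of collecting feedback: sampling one model twice, and comparing candidates with a fixed reference.

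### 1.1 Our Contributions

The three notions of monotonicity used below are defined in Section 2.

**(1) Exact characterization of monotone Gaussian priors -** We give a finite necessary and sufficient condition for the regularized Bradley–Terry estimator to be score-monotone. It allows at most $2d+1$ distinct feature vectors, and this bound is attained.

**(2) Score monotonicity at the optimal rate -** For every embedding and all $\pi,\pi'$, we construct a score-monotone learner with risk $O(d/n)$.

**(3) Impossibility of protecting ranks -** Against a fixed reference, every order-monotone learner can be held to nearly chance accuracy for exponentially many comparisons. This holds even without noise.

**(4) The price of protecting gaps under one policy -** For $\pi=\pi'$, we construct a learner that satisfies all three notions and has risk $O(\sqrt{d/n})$. It also handles arbitrary finite reward classes. Our lower bound matches up to constants when $n$ is polynomial in $d$.

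### 1.2 Related Work

**Monotonicity in preference learning.** Noothigattu et al. (2020) prove what we call gap monotonicity for tabular maximum likelihood. Fageot et al. (2024) prove score monotonicity for tabular generalized Bradley–Terry models. Bareilles et al. (2025) compare several notions and give local guarantees for parametric models. The closest work is Fageot et al. (2025), whose sufficient condition is a sign constraint on an inverse Hessian for every graph Laplacian. The sufficiency half of Theorem 3.1 uses their path argument. Ge et al. (2024) study social-choice axioms for linear rewards. None of these works determines the statistical cost of monotonicity.

**Rates and techniques.** The unconstrained rate $d/n$ is well known (Shah et al., 2016; Zhu et al., 2023). We use Catoni's (2007) localization of Gibbs estimators, the partition theorem of Marcus et al. (2015), and a one-sided variant of the van Trees inequality (Gill and Levit, 1995). Scoring a group from data outside it is an idea from impartial selection (Alon et al., 2011). Sign arguments based on the Laplacian structure of pairwise objectives appear in Fageot et al. (2024) and Sarangi and Sinha (2026).

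## 2 Preliminaries

Throughout, $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\ln\sigma(t)$. The letter $C$ denotes a universal constant that may change between occurrences.

**Learners -** Let $\mathcal A$ be a finite set of alternatives. A dataset $D$ is a finite multiset of comparisons $a\succ b$ with $a\ne b$. A learner maps every dataset to scores $\hat\theta(D)\in\mathbb R^{\mathcal A}$. We write $W_a$ for the number of wins of $a$ minus its number of losses.

**Definition 2.1 (Monotonicity).** Let $D'$ be $D$ with one comparison $a\succ b$ added, and let $\delta=\hat\theta(D')-\hat\theta(D)$. Each of the following conditions is required for all $D,a,b,c$. A learner is

- *score-monotone* if $\delta_a\ge0\ge\delta_b$;
- *gap-monotone* if $\delta_a\ge\delta_c\ge\delta_b$;
- *order-monotone* if, from $D$ to $D'$, $\operatorname{sgn}(\hat\theta_a-\hat\theta_c)$ does not decrease and $\operatorname{sgn}(\hat\theta_b-\hat\theta_c)$ does not increase.

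Reversing a comparison is a deletion followed by an addition, so each guarantee also applies to reversals. Gap monotonicity implies order monotonicity. It also implies that a win never lowers the winner's probability under any policy proportional to $\pi_{\rm ref}(a)e^{\hat\theta_a/\tau}$ with $\tau>0$.

**Sampling and risk -** In each of $n$ independent rounds, $A\sim\pi$ and $B\sim\pi'$ are drawn independently. With probability $\sigma(\theta^*_A-\theta^*_B)$ we record $A\succ B$ and set $Y=1$. Otherwise we record $B\succ A$ and set $Y=-1$. Rounds with $A=B$ are discarded. For $S\subseteq\mathcal A$, let
$$\|u\|_S^2=\mathbb E\big[(u_A-u_B)^2\,\mathbf 1\{A,B\in S\}\big],\qquad \|u\|=\|u\|_{\mathcal A}.$$
The *risk* is $\mathbb E\|\hat\theta-\theta^*\|^2$. Euclidean norms are written $|\cdot|$.

**Reward classes -** A class $\mathcal F\subseteq[-1,1]^{\mathcal A}$ has *complexity* $d\ge1$ if it is compact and convex of dimension at most $d$, or finite with $\ln|\mathcal F|\le d$. An embedding is a matrix $X$ with rows $x_a\in\mathbb R^d$. It defines the convex class $\mathcal F_X=\{X\beta:\|X\beta\|_\infty\le1\}$. Learners may depend on $\mathcal F,\pi,\pi'$ and $n$, but must be monotone on all datasets.

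Both of our constructions start from the following estimator, which need not be monotone. Let $\Lambda$ be the uniform distribution on $\mathcal F$, taken within its affine hull in the convex case. For $S\subseteq\mathcal A$ and $\varepsilon>0$, let $g^S$ be the mean of
$$\rho(df)\ \propto\ \exp\Big(-\varepsilon\sum_{(a\succ b)\in D:\ a,b\in S}\ell(f_a-f_b)\Big)\Lambda(df).$$

**Lemma 2.2 (Stability and accuracy of the Gibbs mean).** *Let $\mathcal F$ have complexity $d$ and let $0<\varepsilon\le1/80$. Adding a comparison changes each coordinate of $g^S$ by at most $\varepsilon$. If $\theta^*\in\mathcal F$, then $\mathbb E\|g^S-\theta^*\|_S^2\le 80d/(\varepsilon n)$.*

## 3 Main results

We first treat the standard estimator and then turn to arbitrary learners. All proofs are in Appendix B. The table summarizes the minimax risk, in the worst case over $d$-dimensional embeddings and policies. It assumes $d\ge C\ln n$ and $n\ge Cd\ln n$, and tildes hide powers of $\ln n$.

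| Requirement | $\pi=\pi'$ | Arbitrary $\pi,\pi'$ |
|---|---|---|
| None | $\Theta(d/n)$ | $\Theta(d/n)$ |
| Score-monotone | $\Theta(d/n)$ | $\Theta(d/n)$ |
| Gap-monotone | $\tilde\Theta(\sqrt{d/n})$ | $\tilde\Theta(1)$ |

### 3.1 Gaussian priors are monotone on at most $2d+1$ points

The maximum a posteriori (MAP) learner outputs $X\hat\beta$, where
$$\hat\beta=\arg\min_\beta\ \tfrac12|\beta|^2+\sum_{(a\succ b)\in D}\ell(\langle\beta,x_a-x_b\rangle).\tag{1}$$
Replacing $x_a$ by $\Sigma^{1/2}x_a$ covers any prior $N(0,\Sigma)$, including the diffusion priors of Fageot et al. (2025).

A large number of balanced comparisons forces a group of alternatives to share one score. These turn out to be the only datasets that need checking. For a partition $\Pi$ of $\mathcal A$, let $V_\Pi$ be the space of $\beta$ for which $X\beta$ is constant on each block. Let $P_\Pi$ be the orthogonal projection onto $V_\Pi$.

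**Theorem 3.1.** *The MAP learner is score-monotone if and only if*
$$\langle x_a,P_\Pi(x_a-x_b)\rangle\ge0\quad\text{for all }\Pi,a,b.\tag{2}$$
*In that case $X$ has at most $2d+1$ distinct rows. The embedding with rows $0,\pm e_1,\dots,\pm e_d$ attains this bound.*

A monotone MAP learner therefore needs about one parameter for every two alternatives that it can distinguish.

### 3.2 Score monotonicity is free for every embedding

The limitation above is specific to MAP estimation. Only $O(d)$ alternatives have large leverage, and we can afford to estimate each of these from its own wins. The others can be scored without using their own comparisons.

**Theorem 3.2.** *Let $\mathcal F$ be a convex class of complexity $d$, and let $\pi,\pi'$ be arbitrary. There is a score-monotone learner with risk at most $Cd/n$ for every $\theta^*\in\mathcal F$. For $n\ge d\ge2$, no learner has a better worst-case rate, even when $\pi=\pi'$.*

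Adding $n^{-2}W$ to the output makes the monotonicity strict without changing the rate.

### 3.3 Order-monotone learners cannot generalize against a fixed reference

Suppose every comparison involves a reference alternative $0$. Order monotonicity then requires that a win by *any* candidate never hurts any other candidate relative to $0$. In high dimension, this prevents a learner from distinguishing a strong unseen candidate from a slightly weak reference.

Define the *accuracy* as the probability that $\hat\theta$ orders a fresh pair $(A,B)$ as $\theta^*$ does, with ties counted as one half.

**Theorem 3.3.** *Let $0<\alpha<1/2$ and $m=\lfloor e^{\alpha^4d/4}\rfloor$. Let $\pi$ be uniform on $\{1,\dots,m\}$ and let $\pi'$ be the point mass at $0$. There are an embedding in $\mathbb R^{d+1}$ and a distribution over linear rewards, with $\theta^*_c\sim N(0,1)$ for $c\neq0$ and $|\theta_0^*|\le\alpha$, under which every order-monotone learner has expected accuracy at most*
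$$\frac12+\alpha+\frac n{2m}.$$
*This remains true if $\sigma$ is replaced by any nondecreasing link, including the noiseless one.*

On the same instance, empirical risk minimization over halfspaces has excess classification error $O(\sqrt{d/n})$. Since $\Pr(|\theta_A^*-\theta_0^*|\le t)\le t$, its accuracy under the link $\sigma$ is $1-O((d/n)^{1/4})$. The separation in sample size is therefore exponential.

### 3.4 One policy restores learning, at a slower rate

When $\pi=\pi'$, rare alternatives are sometimes compared with each other. We fit shared parameters on those comparisons only. Each winner then receives a private bonus large enough to dominate the change in the shared fit.

**Theorem 3.4.** *Let $\mathcal F$ have complexity $d\le n$ and let $\pi=\pi'$. There is a learner that is both gap-monotone and score-monotone and has risk at most $C\sqrt{d/n}$ for every $\theta^*\in\mathcal F$.*

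The square root is necessary already for additive models of $k$ categorical attributes. Let $\mathcal A=\{0\}\cup\{1,\dots,q\}^k$ and $d=kq+1$, and define $X$ by
$$(X\beta)_0=\beta_0,\qquad (X\beta)_b=\frac1k\sum_{j=1}^k\beta_{j,b_j}.\tag{3}$$

**Theorem 3.5.** *Let $k,q\ge2$ and let $X$ be given by (3).*

1. *If $n\le q^k$, there are $\pi,\pi'$ under which every gap-monotone learner has worst-case risk over $\mathcal F_X$ at least $1/(16k^3)$.*
2. *If $4k^2q\le n\le q^{2k-1}$, there is $\pi=\pi'$ under which every gap-monotone learner has worst-case risk over $\mathcal F_X$ at least $\sqrt{q/n}\,/(16k^2)$.*

For constant $k$, item 2 matches Theorem 3.4 up to a constant. Taking $k=\lceil\log_2n\rceil$ and $q=\lfloor(d-1)/k\rfloor$, and padding the embedding with zeros, gives the lower bounds in the last row of the table.

## 4 Conclusion

Gaussian-prior estimators are monotone only when their dimension is comparable to the number of distinct alternatives. Other learners protect scores at no cost in rate. Protecting ranks can make learning impossible against a fixed reference. When both alternatives come from one policy, all gaps can be protected at the rate $\sqrt{d/n}$.

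## References

- N. Alon, F. Fischer, A. Procaccia, M. Tennenholtz. Sum of us: strategyproof selection from the selectors. TARK, 2011.
- G. Bareilles, J. Fageot, L.-N. Hoang, P. Blanchard, W. Bouaziz, S. Rouault, E.-M. El-Mhamdi. On monotonicity in AI alignment. arXiv:2506.08998, 2025.
- A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- J. Fageot, S. Farhadkhani, L.-N. Hoang, O. Villemaud. Generalized Bradley–Terry models for score estimation from paired comparisons. AAAI, 2024.
- J. Fageot, P. Blanchard, G. Bareilles, L.-N. Hoang. Generalizing while preserving monotonicity in comparison-based preference learning models. arXiv:2506.08616, 2025.
- L. Ge et al. Axioms for AI alignment from human feedback. NeurIPS, 2024.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
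- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. Math.*, 2015.
- R. Noothigattu, D. Peters, A. Procaccia. Axioms for learning from pairwise comparisons. NeurIPS, 2020.
- N. Razin et al. Unintentional unalignment: likelihood displacement in direct preference optimization. ICLR, 2025.
- S. Sarangi, G. Sinha. Learning from failures: when contrastive post-training beats success conditioning. arXiv, 2026.
- N. Shah et al. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*, 2016.
- B. Zhu, M. Jordan, J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. ICML, 2023.

## A Limitations

**Sampling.** The risk upper bounds assume a correct, bounded reward class and known policies. We do not treat dependent pairs $(A,B)$. The monotonicity guarantees need no assumption on the data.

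**Computation and low dimension.** We make no running-time claims, and Theorem 3.2 uses an existential partition theorem. We also do not determine the gap-monotone rate when $d\ll\ln n$.

## B Proofs of technical results

Let $\psi(t)=\tanh(t/2)$ on $[-2,2]$, extended to $\mathbb R$ along its tangents at $\pm2$. Then $\psi$ is odd and $\psi'\in[1/5,1/2]$. For $\theta^*\in[-1,1]^{\mathcal A}$ we have $\mathbb E[Y\mid A,B]=\psi(\theta_A^*-\theta_B^*)$.

### B.1 Proof of the preliminary lemma

**Proof of Lemma 2.2.** A comparison outside $S$ has no effect. Give a new comparison $a\succ b$ inside $S$ the weight $t\in[0,1]$. The derivative of $g_c^S$ in $t$ is $-\varepsilon\operatorname{Cov}_\rho(f_c,\ell(f_a-f_b))$. Both variables range over intervals of length 2, so the covariance is at most 1 in absolute value. This proves stability.

For accuracy, let
$$Z_t(f)=\big[\ell(Y_t(f_{A_t}-f_{B_t}))-\ell(Y_t(\theta^*_{A_t}-\theta^*_{B_t}))\big]\mathbf 1\{A_t,B_t\in S\},\qquad \Delta(f)=\mathbb EZ_t(f).$$
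The loss $\ell$ is 1-Lipschitz with $\ell''\ge1/10$ on $[-2,2]$, and the true gap minimizes its conditional expectation. Hence $|Z_t|\le2$ and $\mathbb EZ_t^2\le\|f-\theta^*\|_S^2\le20\Delta(f)$. It follows that
$$\mathbb Ee^{-\varepsilon Z_t}\le1-\varepsilon\Delta+20\varepsilon^2\Delta\le e^{-3\varepsilon\Delta/4}.$$

Put $N=\varepsilon n$ and $Z=\varepsilon\sum_tZ_t$, so that $\rho\propto e^{-Z}\Lambda$. By Jensen's inequality,
$$\tfrac N4\,\mathbb E_\rho\Delta\le\ln\int e^{N\Delta/4-Z}d\Lambda-\ln\int e^{-Z}d\Lambda.$$
Take expectations. Use concavity of $\ln$ in the first term and convexity of $Z\mapsto\ln\int e^{-Z}d\Lambda$ in the second. This gives
$$\tfrac N4\,\mathbb E\,\mathbb E_\rho\Delta\le\ln\frac{\int e^{-N\Delta/2}d\Lambda}{\int e^{-N\Delta}d\Lambda}.$$

For finite $\mathcal F$, the ratio is at most $|\mathcal F|$, because $\Delta\ge0$ and $\Delta(\theta^*)=0$. For convex $\mathcal F$, the map $f\mapsto(f+\theta^*)/2$ sends $\mathcal F$ into itself, multiplies volume by at least $2^{-d}$, and at least halves $\Delta$. The ratio is then at most $2^d$.

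In both cases $\mathbb E\,\mathbb E_\rho\Delta\le4d/N$. Finally, $\|g^S-\theta^*\|_S^2\le20\,\mathbb E_\rho\Delta$ by convexity. ∎

### B.2 Auxiliary lemmas

The first lemma is a form of the convex-hull property of weighted least squares (Ben-Tal and Teboulle, 1990).

**Lemma B.1.** *If each $z_i$ is a difference of two rows of $X$ and $y_i\ge0$, then $(I+\sum_iy_iz_iz_i^\top)^{-1}$ is a convex combination of the projections $P_\Pi$.*

**Proof.** For a subspace $V$, let $R_V^j$ be the inverse on $V$ of the form $|\beta|^2+\sum_{i\le j}y_i\langle z_i,\beta\rangle^2$, extended by zero on $V^\perp$. Write $R=R_V^{j-1}$, $z=z_j$ and $\gamma=z^\top Rz$. If $\gamma=0$, then $R_V^j=R$. Otherwise the Sherman–Morrison formula and a Lagrange multiplier give, respectively,
$$R_V^j=R-\frac{y_jRzz^\top R}{1+y_j\gamma},\qquad R^{j-1}_{V\cap z^\perp}=R-\frac{Rzz^\top R}{\gamma}.$$
So $R_V^j$ is a convex combination of $R_V^{j-1}$ and $R^{j-1}_{V\cap z^\perp}$.

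Starting from $V=\mathbb R^d$ and iterating, we reach orthogonal projections onto intersections of some of the $z_i^\perp$. Each such intersection is $V_\Pi$, where $\Pi$ consists of the connected components of the corresponding pairs. ∎

**Lemma B.2 (Marcus et al., 2015, Corollary 1.5).** *If $\sum_iv_iv_i^\top=I$ and $|v_i|^2\le\eta$ for all $i$, then for every integer $p\ge1$ the indices can be partitioned into $p$ sets $G$, each satisfying $\sum_{i\in G}v_iv_i^\top\preceq(p^{-1/2}+\eta^{1/2})^2I$.*

The next lemma says that a gap-monotone learner cannot use the Fisher information of certain comparisons.

**Lemma B.3 (One-sided van Trees inequality).** *Let $\theta^*=X\beta$, where the coordinates of $\beta$ are independent with density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Fix $v\in\mathbb R^d$, put $u=Xv$, and suppose $u_c>u_o$. Let $\mathcal N$ be the set of pairs $\{b,o\}$ with $u_b\le u_o$. For every gap-monotone learner, the error $e=\hat\theta-\theta^*$ satisfies*
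$$\mathbb E(e_c-e_o)^2\ \ge\ \frac{(u_c-u_o)^2}{10|v|^2+\frac n4\,\mathbb E\big[(u_A-u_B)^2\mathbf 1\{\{A,B\}\notin\mathcal N\}\big]}.$$
*For an arbitrary learner, the same bound holds with $\mathcal N=\emptyset$.*

**Proof.** Let $T=\hat\theta_c-\hat\theta_o$. The sample space is finite, so $\partial_v\mathbb E_\beta T=\sum_t\mathbb E_\beta[TS_t]$, where
$$S_t=\tfrac12(u_{A_t}-u_{B_t})\big(Y_t-\mathbb E_\beta[Y_t\mid A_t,B_t]\big).$$
Conditionally on everything except $Y_t$, the mean of $TS_t$ is
$$\sigma'(\theta^*_{A_t}-\theta^*_{B_t})\,(u_{A_t}-u_{B_t})\,\big(T|_{Y_t=1}-T|_{Y_t=-1}\big).$$
This is nonpositive when $\{A_t,B_t\}=\{b,o\}\in\mathcal N$. Indeed, $u_b\le u_o$, and turning a win of $o$ into a loss cannot decrease $T$.

Let $S$ be the sum of $S_t$ over the other rounds. Since $\mathbb E_\beta S=0$,
$$\partial_v\mathbb E_\beta(e_c-e_o)\le\mathbb E_\beta[(e_c-e_o)S]-(u_c-u_o).$$
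Integrate by parts against the prior density $p$, which vanishes on the boundary of the cube. We obtain
$$u_c-u_o\le\mathbb E\big[(e_c-e_o)(S+\partial_v\ln p)\big].$$

The variables $S$ and $\partial_v\ln p$ are uncorrelated, and $\mathbb E(\partial_v\ln p)^2=10|v|^2$. Given $\beta$, the rounds contribute independent centered terms to $S$, so $\mathbb ES^2$ is at most the second term of the stated denominator. The Cauchy–Schwarz inequality finishes the proof. Monotonicity was used only for pairs in $\mathcal N$. ∎

### B.3 Characterization of monotone Gaussian priors

**Proof of Theorem 3.1.** Write $z=x_a-x_b$.

*Sufficiency.* Give the new comparison $a\succ b$ weight $t\in[0,1]$ in (1). By the implicit function theorem, the minimizer satisfies $\dot\beta=\sigma(-\langle\beta,z\rangle)M^{-1}z$, where $M$ is the Hessian. Lemma B.1 applies to $M$, so (2) gives $\langle x_a,\dot\beta\rangle\ge0$. Exchanging $a$ and $b$ in (2) gives $\langle x_b,\dot\beta\rangle\le0$. Now integrate over $t$.

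*Necessity.* Let $D_N$ contain $N$ comparisons in each direction for every pair within a block of $\Pi$. The objective is even and strictly convex, so $\hat\beta(D_N)=0$. After adding $a\succ b$, the objective is, up to a constant,
$$\tfrac12|\beta|^2+\ell(\langle\beta,z\rangle)+N\varphi(\beta),$$
where $\varphi\ge0$ is continuous and vanishes exactly on $V_\Pi$.

Its minimizers are bounded. As $N\to\infty$, they converge to the minimizer $\beta_\infty$ of the first two terms over $V_\Pi$. Stationarity gives $\beta_\infty=\sigma(-\langle\beta_\infty,z\rangle)P_\Pi z$. Score monotonicity gives $\langle x_a,\beta_\infty\rangle\ge0$, which is (2).

*Counting the rows.* The vector $P_\Pi z$ lies in the span of the row differences. Projecting all rows onto that span therefore preserves (2), and it keeps distinct rows distinct. So we may assume that the differences span $\mathbb R^r$, with $1\le r\le d$; the case $r=0$ is trivial.

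Choose $\beta$ that separates the distinct rows, and list them as $x_1,\dots,x_m$ in increasing order of score. The cone
$$\{w:\langle w,x_{i+1}-x_i\rangle\ge0\text{ for all }i<m\}$$
is pointed and contains $\beta$. By Carathéodory's theorem, $\beta$ is a nonnegative combination of at most $r$ extreme rays.

Let $w$ be a unit vector on an extreme ray, and put $u=Xw$. The tight constraints at $w$ have rank $r-1$. Hence the partition into level sets of $u$ has $P_\Pi=ww^\top$, and (2) reads $u_a(u_a-u_b)\ge0$. Every positive entry of $u$ is thus its maximum, and every negative entry is its minimum.

The nondecreasing sequence $u_1,\dots,u_m$ therefore has at most two strict increases. The scores of $\beta$ have $m-1$ strict increases, so $m-1\le2r\le2d$.

*Sharpness.* For the rows $0,\pm e_i$, the space $V_\Pi$ is defined by equations $\beta_i=\pm\beta_j$ and $\beta_i=0$. It has a basis of signed indicator vectors with disjoint supports. Hence $|(P_\Pi)_{ij}|\le(P_\Pi)_{ii}$ for all $i,j$, which implies (2). ∎

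### B.4 The score-monotone learner

**Proof of Theorem 3.2.** Let $\nu=(\pi+\pi')/2$. Alternatives with $\nu_a=0$ receive score zero and are removed, along with their comparisons. All Gibbs means use $\varepsilon=1/80$.

We use two inequalities. The first is $\|u\|^2\le4\sum_a\nu_au_a^2$. The second is
$$\min_{h\in\mathbb R}\sum_{a\in S}\nu_a(u_a-h)^2\le\|u\|_S^2\qquad\text{if }\pi(S),\pi'(S)\ge\tfrac12.\tag{4}$$
To see (4), condition $\pi$ and $\pi'$ on $S$. Let $V,V'$ be the resulting variances of $u$, and let $\Gamma$ be the difference of its two means. The right side is $\pi(S)\pi'(S)(V+V'+\Gamma^2)$. With $h$ equal to the first mean, the sum on the left is $\frac12[\pi(S)V+\pi'(S)(V'+\Gamma^2)]$, which is no larger.

*Partitioning the alternatives.* Let $U$ be the span of $\mathcal F-\mathcal F$ and the constants, so $\dim U\le d+1$. Let $\phi(a)$ list the values at $a$ of an $L^2(\nu)$-orthonormal basis of $U$, and put $v_a=\sqrt{\nu_a}\,\phi(a)$. Then $\sum_av_av_a^\top=I$ and $\nu_a\le|v_a|^2\le1$.

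Call $a$ *heavy* if $|v_a|^2>1/16$. There are at most $16(d+1)$ heavy alternatives. Replace each heavy vector by 16 copies of $v_a/4$, and apply Lemma B.2 with $p=16$ and $\eta=1/16$. This partitions the other alternatives into 16 groups $G$ with
$$\sum_{a\in G}\nu_au_a^2\le\tfrac14\sum_a\nu_au_a^2\qquad(u\in U).\tag{5}$$
Taking $u=\mathbf 1$ shows that $\pi(G),\pi'(G)\le1/2$.

Call $a$ a *hub* if $\max(\pi_a,\pi'_a)>1/2$. There are at most two hubs, and they are heavy. If a hub exists, fix one, call it $o$, and let $\omega$ be the point mass at $o$. Otherwise let $\omega=\nu$. In both cases $\omega\le4\nu$. We estimate $\bar\theta_a=\theta_a^*-\langle\omega,\theta^*\rangle$.

*Alternatives in a group.* For $a\in G$, let $S=\mathcal A\setminus G$ and $\hat\theta_a=g_a^S-\langle\omega,g^S\rangle$. Comparisons involving $a$ do not affect this score.

Put $u=g^S-\theta^*\in U$. By (4) and (5), some $h$ satisfies $\sum_b\nu_b(u_b-h)^2\le\frac43\|u\|_S^2$. Also $(\langle\omega,u\rangle-h)^2\le4\sum_b\nu_b(u_b-h)^2$. Lemma 2.2 then gives
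$$\mathbb E\sum_{a\in G}\nu_a(\hat\theta_a-\bar\theta_a)^2\le Cd/n.$$

*Heavy alternatives that are not hubs.* Let $S=\mathcal A\setminus\{a\}$, $\mu_{ab}=\pi_a\pi'_b+\pi'_a\pi_b$ and $\mu_a=\sum_{b\in S}\mu_{ab}$. Then $\mu_{ab}\le4\nu_a\nu_b$ and $\mu_a\ge\nu_a$. Define $t$ and $\hat\theta_a$ by
$$n\sum_{b\in S}\mu_{ab}\,\psi(t-g_b^S)=W_a,\qquad\hat\theta_a=\sum_{b\in S}\omega_b(t-g_b^S).$$
The solution $t$ is unique and increasing in $W_a$, while $g^S$ ignores the comparisons involving $a$. So a win cannot lower $\hat\theta_a$, and a loss cannot raise it.

Choose $h$ from (4) for $u=g^S-\theta^*$. Put $e_b=u_b-h$ for $b\in S$, and $e_a=t-\theta_a^*-h$. Then $\sum_{b\in S}\nu_b|e_b|\le\|u\|_S$. With $\xi=W_a-\mathbb EW_a$, we have $\mathbb E\xi^2\le n\mu_a$ and
$$n\sum_{b\in S}\mu_{ab}w_b(e_a-e_b)=\xi$$
for secant slopes $w_b\in[1/5,1/2]$. Therefore $|e_a|\le5|\xi|/(n\mu_a)+10\|u\|_S$. Since $|\hat\theta_a-\bar\theta_a|\le|e_a|+4\|u\|_S$, we get
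$$\mathbb E(\hat\theta_a-\bar\theta_a)^2\le C\Big(\frac1{n\nu_a}+\frac dn\Big).$$

*Hubs.* Set $\hat\theta_o=0=\bar\theta_o$. If there is a second hub $o'$, then $\mu_{oo'}>1/4$. Let $W'$ be its net wins against $o$, and set $\hat\theta_{o'}=\psi^{-1}(W'/(n\mu_{oo'}))$. This score is monotone and has mean squared error at most $100/n$.

Every score is now monotone. Summing the errors with weights $\nu_a$ gives risk at most $Cd/n$.

*Optimality.* Take $X=I_d$ and uniform $\pi=\pi'$. Apply Lemma B.3 with $\mathcal N=\emptyset$ and $v$ the $c$th coordinate vector. Every pair $c\ne o$ has mean squared error at least $1/(10+n/(2d))$. The risk is therefore at least $d/(21n)$. ∎

### B.5 The gap-monotone learner

**Proof of Theorem 3.4.** Put $r=\sqrt{d/n}$ and $H=\{a:\pi_a>1/(nr)\}$, so $|H|\le nr$. Let $L=\mathcal A\setminus H$ and $s=\pi(L)$.

*Scores on $L$.* We construct $z\in\mathbb R^L$, using only comparisons inside $L$, with two properties:

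- (i) $z$ is gap-monotone and score-monotone on $L$.
- (ii) For some random $h$, we have $\mathbb E\sum_{a\in L}\pi_a(z_a-\theta_a^*-h)^2\le Cr$.

If $0<s<r$, take $z=0$. If $s=0$, move one element of $H$ to $L$ and take $z=0$. Both properties are immediate in these cases. From now on $\pi(L)>0$.

If $s\ge r$, let $\kappa=r/s$, $\varepsilon=\kappa/80$ and $g=g^L$. Let $W^L$ count net wins inside $L$, and set
$$z_a=g_a+\kappa\Big(W_a^L-2n\pi_a\sum_{b\in L}\pi_b\,\psi(g_a-g_b)\Big).$$
The definition of $L$ gives
$$2\kappa n\pi_as\le2\qquad(a\in L).\tag{6}$$

By (6), $z-\kappa W^L$ is a 3-Lipschitz function of $g$ in the supremum norm. By Lemma 2.2, adding $a\succ b$ inside $L$ moves each of its coordinates by at most $3\varepsilon$. The term $\kappa W^L$ rises by $\kappa$ at $a$, falls by $\kappa$ at $b$, and is unchanged elsewhere. Since $\kappa\ge6\varepsilon$, property (i) holds.

For (ii), choose $h$ so that $u=g-\theta^*-h$ has $\sum_L\pi_au_a=0$. Let $Q=\sum_L\pi_au_a^2$. Then $\|u\|_L^2=2sQ$, so Lemma 2.2 gives $\mathbb EQ\le40d/(\varepsilon ns)=3200r$.

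Let $\xi^L=W^L-\mathbb EW^L$. We have $\mathbb EW_a^L=2n\pi_a\sum_L\pi_b\psi(\theta_a^*-\theta_b^*)$ and $\mathbb E(\xi_a^L)^2\le2n\pi_as$. Using (6),
$$|z_a-\theta_a^*-h|\le2|u_a|+\sqrt{Q/s}+\kappa|\xi_a^L|,\qquad\sum_{a\in L}\pi_a\kappa^2\,\mathbb E(\xi_a^L)^2\le2\kappa s=2r.$$
Squaring and summing proves (ii).

*Scores on $H$.* Set $\hat\theta=z$ on $L$, and determine the other coordinates by
$$2n\pi_a\sum_{b\in\mathcal A}\pi_b\,\psi(\hat\theta_a-\hat\theta_b)=W_a\qquad(a\in H).\tag{7}$$
These are the stationarity equations of $n\sum_{a,b}\pi_a\pi_b\Psi(\theta_a-\theta_b)-\sum_HW_a\theta_a$, where $\Psi'=\psi$. Because $\pi(L)>0$, this function is strongly convex in the coordinates in $H$. So (7) has a unique solution for every dataset.

*Monotonicity.* Add $a\succ b$, and let $\delta$ be the change in $\hat\theta$. Subtracting the two versions of (7) gives
$$\sum_{c'}K_{cc'}(\delta_c-\delta_{c'})=\mathbf 1\{c=a\}-\mathbf 1\{c=b\}\qquad(c\in H).\tag{8}$$
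Here $K$ is symmetric and nonnegative, and $\sum_{c'\in L}K_{cc'}>0$ for every $c\in H$.

By (i), $\delta\le\max(\delta_a,0)$ on $L$. Suppose $\max_c\delta_c>\max(\delta_a,0)$. The maximum is then attained at some $c\in H\setminus\{a\}$. At this $c$, the left side of (8) is positive and the right side is not, a contradiction. Hence $\delta\le\max(\delta_a,0)$ everywhere.

It remains to show $\delta_a\ge0$. For $a\in L$, this follows from (i). For $a\in H$, summing (8) over $H$ and using $\delta=0$ on $L$ gives
$$\sum_{c\in H}\Big(\sum_{c'\in L}K_{cc'}\Big)\delta_c\ge0.$$
If $\delta_a<0$, then $\delta\le0$ everywhere and this sum is negative. Thus $\delta_a=\max_c\delta_c\ge0$. The same argument applied to $-\delta$ gives $\delta_b=\min_c\delta_c\le0$.

*Risk.* Split $e=\hat\theta-\theta^*-h$ into its parts $e^H$ and $e^L$ supported on $H$ and $L$. By (ii), $\mathbb E\|e^L\|^2\le Cr$.

Let $\xi=W-\mathbb EW$. Subtract $\mathbb EW_a$ from (7), multiply by $e_a$, and sum over $H$. For symmetric secant slopes $w_{ab}\in[1/5,1/2]$, this gives
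$$n\sum_{a,b}\pi_a\pi_bw_{ab}(e_a-e_b)(e_a^H-e_b^H)=\langle\xi,e^H\rangle.\tag{9}$$

On vectors supported on $H$, $\|\cdot\|$ is a Euclidean norm. Take an orthonormal basis $u^1,\dots,u^{|H|}$ and let $\Xi^2=\sum_i\langle\xi,u^i\rangle^2$. Each $\langle W,u^i\rangle=\sum_tY_t(u^i_{A_t}-u^i_{B_t})$ has variance at most $n$, so $\mathbb E\,\Xi^2\le n|H|$.

Applying Cauchy–Schwarz in (9) gives $\frac15\|e^H\|\le\Xi/n+\frac12\|e^L\|$. Therefore $\mathbb E\|e\|^2\le C(|H|/n+r)\le Cr$. ∎

### B.6 Lower bounds

**Proof of Theorem 3.3.** Draw $u_1,\dots,u_m$ uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each pair violates $|\langle u_b,u_c\rangle|\le\alpha^2$ with probability at most $2e^{-\alpha^4d/2}$. By a union bound, some choice has no violations, and we fix it.

Set $x_0=(1,0)$ and $x_b=(0,u_b)$. Let $\theta_0^*=h$ and $\theta_b^*=\langle\beta,u_b\rangle$, where $h$ is uniform on $[-\alpha,\alpha]$ and $\beta\sim N(0,I_d)$ is independent of $h$.

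Condition on the sampled candidates and on a test candidate $c$ that is not among them. The excluded event has probability at most $n/m$. Write $\beta=tu_c+\beta_\perp$, where $t=\theta_c^*\sim N(0,1)$ is independent of $\beta_\perp$. For all real $t,h$, define
$$G(t,h)=\mathbb E\big[\operatorname{sgn}(\hat\theta_c-\hat\theta_0)\big]\in[-1,1],$$
where the expectation is over $\beta_\perp$ and the outcomes at these parameters.

Let $t\ge0$. Replacing $(t,h)$ by $(-t,h-2\alpha^2t)$ changes $\theta_b^*-\theta_0^*$ by $2t(\alpha^2-\langle u_b,u_c\rangle)$. This is nonnegative for every sampled $b$. We can therefore couple the two datasets so that the second arises from the first by turning some wins of $0$ into losses. Order monotonicity gives
$$G(t,h)\le G(-t,h-2\alpha^2t).$$

Shifting $h$ by $2\alpha^2t$ changes the average of a $[-1,1]$-valued function by at most $2\alpha t$. Hence
$$\mathbb E[\operatorname{sgn}(t)\,G(t,h)]=\tfrac12\,\mathbb E[G(|t|,h)-G(-|t|,h)]\le\alpha\,\mathbb E|t|\le\alpha.$$
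Moreover, $\operatorname{sgn}(t-h)\ne\operatorname{sgn}(t)$ with probability at most $\alpha/2$, since the normal density is below $1/2$. Thus $\mathbb E[\operatorname{sgn}(t-h)\,G(t,h)]\le2\alpha$.

The conditional accuracy is therefore at most $\frac12+\alpha$. The excluded event adds at most $n/(2m)$. ∎

**Proof of Theorem 3.5.** The prior of Lemma B.3 produces rewards in $\mathcal F_X$. Fix $c\ne0$ and take $o=0$. Let $v_{j,c_j}=1$ for every $j$, let $v_0=1-1/k$, and let all other coordinates of $v$ be zero. Then $|v|^2\le k+1$.

For $b\ne0$, the entry $u_b$ of $u=Xv$ is the fraction of attributes that $b$ shares with $c$. So $u_c-u_0=1/k$, and every pair $\{b,0\}$ with $b\ne c$ belongs to $\mathcal N$.

For item 1, let $\pi$ be uniform on $\mathcal A\setminus\{0\}$ and let $\pi'$ be the point mass at $0$. The denominator in Lemma B.3 is at most
$$10(k+1)+\frac n{4k^2q^k}\le16k.$$
Thus $\mathbb E(e_c-e_0)^2\ge1/(16k^3)$. Averaging over $c$ proves the claim.

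For item 2, put $s=k\sqrt{q/n}\le1/2$. Let $\pi=\pi'$ give mass $1-s$ to $0$ and spread the remaining mass uniformly. For uniform $b\ne0$, the variance of $u_b$ is at most $1/(kq)$. The denominator is therefore at most
$$10(k+1)+\frac n4\Big(\frac{2s^2}{kq}+\frac{2s}{k^2q^k}\Big)\le10(k+1)+\frac k2+\frac1{2k}\le16k,$$
where we used $n\le q^{2k-1}$. Again $\mathbb E(e_c-e_0)^2\ge1/(16k^3)$ for every $c\ne0$.

A fresh pair contains $0$ exactly once with probability $2s(1-s)\ge s$. The prior-averaged risk, and hence the worst-case risk, is at least $s/(16k^3)=\sqrt{q/n}\,/(16k^2)$. ∎
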